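# Sharp Sampling Thresholds of the CP-Schatten-p Norm for Low-Rank Tensor Recovery

Claude

*Autonomous unpublished manuscript*

***Abstract*—Schatten-$p$ norms with $p<1$ are used in tensor completion in the belief that they need fewer observations than nuclear norms. We determine how many they need in the CP model, for every order $d\ge3$, every $0<p\le1$ and every rank $r$. Put $N=n^d/r$ and $2/p=\ell+\vartheta$, where $\ell$ is an integer and $0\le\vartheta<1$. For a tensor of side $n$ with $r$ random components of comparable weights, the threshold for exact recovery from uniformly sampled entries is, up to polylogarithmic factors,**

$$r\cdot\max\{n,\ n^{\vartheta}N^{(1-\vartheta)/\ell},\ N^{p/2}\}.$$

**Above the threshold, the true decomposition is the unique global minimizer among decompositions of any length. Below it, the true decomposition is not a minimizer. The threshold has the order of the degrees of freedom exactly when $r$ is at least of order $n^{d-\lfloor2/p\rfloor}$. Recovery extends to overcomplete ranks within polylogarithmic factors of the generic rank.**

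***Index Terms*—Tensor Schatten-$p$ norm, CP decomposition, tensor completion, exact recovery, non-convex optimization.**

## I. Introduction

Multi-way data are often observed only in part. Low-rank tensor completion fills in the missing entries by solving

$$\min_{\mathcal X} f(\mathcal X)\quad\text{s.t.}\quad P_\Omega\mathcal X=P_\Omega\mathcal T,\tag{1}$$

where $\Omega$ is the observed set and $f$ is a surrogate of the rank. A tensor of side $n$, fixed order $d$ and CP-rank $r$ has about $nr$ parameters. How close (1) comes to this number depends on $f$.

Liu *et al.* [2] take the sum of the nuclear norms of the unfoldings. This is easy to compute, but Mu *et al.* [3] show that it needs order $rn^{d-1}$ Gaussian measurements. Zhang and Aeron [4] prove exact completion with the t-SVD nuclear norm. For $d=3$, however, the underlying tubal model already has order $rn^2$ parameters.

Kong, Xie and Lin [1] replace the latter norm by a Schatten-$p$ version. Their experiments suggest that $p<1$ lowers the required sampling rate, but their completion theorem shows only that the truth is a critical point. They set the CP model aside, partly because the decomposition implicit in its nuclear norm [5] cannot be checked against the true one, and partly because the definition degenerates for $p>1$.

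For the CP nuclear norm with $d=3$, Yuan and Zhang [6] obtain exact completion from roughly $r^2n+\sqrt r\,n^{3/2}$ entries. Building on Potechin and Steurer [7], Kivva and Potechin [8] complete random tensors of rank up to about $n^{d/2}$ from about $rn^{d/2}$ entries in polynomial time. They also show that the nuclear and CP decompositions agree in that range. Sample sizes nearly linear in $n$ are known for approximate recovery [9] and for generic identifiability at fixed rank [10].

For $p<1$ the CP definition does not degenerate. Bazerque *et al.* [11] relate $p=2/3$ to squared Frobenius penalties on three factors. Fan *et al.* [12] treat general $p$ and prove generalization bounds, and [13] gives error bounds for a related model. These bounds do not locate the threshold for exact recovery.

Our main contributions are as follows.

- We prove matching upper and lower bounds for exact completion, jointly in $n$, $r$ and $p$ and for every order $d\ge3$.
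- We show that sample optimality is decided by the integer part of $2/p$. When $2/p$ is not an integer, the threshold has an intermediate regime, in which many observed entries are fitted by the diagonal of one rank-one tensor.
- For every $p\le1$, we show that the optimal decomposition is the true one up to rank $n^{d-1}/\mathrm{polylog}(n)$.

## II. Notations and Preliminaries

Tensors lie in $(\mathbb R^n)^{\otimes d}$ with $d\ge3$ fixed. An *atom* is an outer product of unit vectors. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, $|\cdot|$ is the Euclidean norm, and $\|\mathcal X\|_\sigma$ is the maximum of $\langle\mathcal X,x\rangle$ over atoms $x$. For matrices, $\|\cdot\|$ and $\|\cdot\|_*$ are the operator and nuclear norms. The map $\mathrm{clip}_\tau$ truncates each entry to $[-\tau,\tau]$.

*Definition 1: (Random model)* Let
$$\mathcal T=\sum_{i=1}^r\sigma_ia_i,\qquad a_i=u_i^1\otimes\cdots\otimes u_i^d,$$
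where the $u_i^q$ are independent uniform unit vectors and the weights $\sigma_i\in[1,\kappa]$ are fixed. Each entry belongs to $\Omega$ independently with probability $\rho$, and $m=\rho n^d$.

We write $a_i=u_i\otimes b_i$ with $u_i=u_i^1$. The matrices $U$ and $B$ have columns $u_i$ and $b_i$. The tangent space $\mathbb T_i$ is spanned by the tensors obtained from $a_i$ by replacing one factor. Its orthogonal projector is $P_i$, and $\mathbb T=\sum_i\mathbb T_i$. We also put
$$L=\kappa\log n,\qquad N=n^d/r,\qquad t=N^{-1/2},\qquad \omega=(r/n^{d-1})^{1/2}+n^{-1/12}.$$

The notations $X\lesssim Y$ and $X=\tilde O(Y)$ hide a factor $L^{O(1)}$ whose exponent depends only on $d$ and $p$. "W.h.p." means that the failure probability can be made $\exp(-\log^An)$ for any fixed $A$ by enlarging this exponent. Polynomially many such events can therefore be intersected.

Besides scalar concentration inequalities, we use the following facts.

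- **(F1)** [14] If $U$ is uniform on $(S^{n-1})^r$ and a set $\mathcal A$ has probability at least $1/3$, then $\Pr(\mathrm{dist}_F(U,\mathcal A)>s)\le Ce^{-cns^2}$. A 1-Lipschitz function has the same tail about its mean.
- **(F2)** [15] By hypercontractivity, a polynomial $g$ of bounded degree in independent uniform unit vectors satisfies $|g|\lesssim\mathbb E|g|$ w.h.p.
- **(F3)** [16] For polynomially many independent positive semidefinite matrices $X_j$ of polynomial size, each of norm at most $R$ w.h.p., we have $\|\sum X_j\|\lesssim\|\sum\mathbb EX_j\|+R$ w.h.p.
- **(F4)** [17, Thms. 4.4, 4.12] Multiplying the terms of a Rademacher sum by numbers in $[-1,1]$ at most doubles the tail probabilities of its norm. Replacing $F_e$ by $|F_e|$ at most doubles the $L^s$ norm of $\sup_F|\sum_e\epsilon_eF_e|$.
- **(F5)** [18] If $f$ is concave and nondecreasing with $f(0)=0$, then the sum of $f$ over the singular values is a subadditive function of the matrix.
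- **(F6)** (Markov) A polynomial $g$ of degree $M$ with values in a normed space satisfies $\|g'(0)\|\le2M^2\max_{[0,1]}\|g\|$.

Finally, the sums of $k$ rank-one tensors of norm at most $n^C$ have an $n^{-C}$-net of log-cardinality $\tilde O(nk)$.

## III. Main Result

*Definition 2: (CP-Schatten-$p$ norm)* [12] For $0<p\le1$, $\|\mathcal X\|_{S_p}^p$ is the infimum of $\sum_j\lambda_j^p$ over all finite decompositions $\mathcal X=\sum_j\lambda_jx_j$ with $\lambda_j>0$ and distinct atoms $x_j$.

This is a quasi-norm when $p<1$. With it, problem (1) becomes

$$\min_{\{(\lambda_j,x_j)\}}\ \sum_j\lambda_j^p\quad\text{s.t.}\quad P_\Omega\sum_j\lambda_jx_j=P_\Omega\mathcal T.\tag{2}$$

Neither the number of terms, nor their weights, nor their coherence is constrained.

### A. Factorized Form

Suppose $\sum_q1/p_q=1/p$. By the weighted AM–GM inequality, the minimum of $\sum_q|v^q|^{p_q}/p_q$ subject to $\prod_q|v^q|=\lambda$ is $\lambda^p/p$. Hence (2) is equivalent to penalizing the factors separately, as in [11], [12] and in analogy with the surrogate theorem of [1]. Weight decay, where all $p_q=2$, corresponds to $p=2/d$.

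### B. Threshold Theorem

Write $2/p=\ell+\vartheta$ with $\ell=\lfloor2/p\rfloor$, and define

$$m_*=rD_*,\qquad D_*=\max\{n,\ n^\vartheta N^{(1-\vartheta)/\ell},\ N^{p/2}\}.\tag{3}$$

***Theorem 1:*** For every $d\ge3$ and $0<p\le1$ there is a constant $C$ such that the following holds in the random model for all $n\ge C$, $r\ge1$ and $\kappa\ge1$, with probability at least $1-n^{-10}$.

(a) If $m\ge L^Cm_*$, then $\{(\sigma_i,a_i)\}_{i\le r}$ is the unique global minimizer of (2).

(b) If $m\le L^{-C}m_*$, then it is not a minimizer of (2).

### C. Tightness

Since $D_*\le\max\{n,\sqrt N\}$, taking $\rho=1$ gives the following.

*Corollary 1:* If $r\le n^{d-1}/L^{2C}$, then with probability at least $1-n^{-10}$ we have $\|\mathcal T\|_{S_p}^p=\sum_i\sigma_i^p$, and only the true decomposition attains this value.

This range is optimal up to the power of $L$, because every tensor has rank at most $n^{d-1}$. Within it, the failure in Theorem 1(b) means that the tensor $\mathcal T$ itself does not solve (1).

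### D. Advantages and Limitations

Theorem 1 compares the truth with all feasible decompositions. These include decompositions with very large terms that nearly cancel, which are cheap when $p<1$ and are the main obstacle to a linear dependence on $r$.

The theorem concerns global minimizers and gives no efficient algorithm. For $d=3$ there is evidence that noisy completion below $n^{3/2}$ entries is computationally hard [19]. The components must be random, and the two bounds differ by a power of $\kappa\log n$.

## IV. Recovery Guarantees

This section states the three estimates behind Theorem 1(a) for $p<1$. The proofs, including the simpler case $p=1$, are in the Appendix.

### A. Competitors

Put $\Gamma=m/m_*\ge L^C$. Since $nr\le m_*$ and $m\le n^d$, we have $\omega\le2\Gamma^{-1/(12d)}$. We fix a large power $\Lambda$ of $L$ and set $\varepsilon=\Lambda^{-p/2}$ and $K=\Lambda^4$. We then choose a power $\eta$ of $1/L$, and finally $C$, so that

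$$\Lambda\eta^{1/3}+\eta^{1-p}\le\varepsilon,\qquad\Lambda^2\omega/\eta^2\le\varepsilon,\qquad\Gamma\ge K^4.\tag{4}$$

The exponents hidden in $\lesssim$ do not depend on these choices.

A *competitor* is a feasible family of cost at most $\sum\sigma_i^p$. Write its atoms as $x_j=\xi_j\otimes y_j$ with $\xi_j\in\mathbb R^n$. A term is *close to $i$* if $\lambda_j\in[1/2,2\kappa]$ and $\langle y_j,b_i\rangle\ge1-L^{-2}$, possibly after negating both $\xi_j$ and $y_j$. The $b_i$ are nearly orthogonal, so a term is close to at most one $i$.

A heaviest term close to $i$ is chosen as its *leader* and relabeled $(\lambda_i,x_i)$. If there is none, we use the dummy leader $(0,a_i)$. All remaining terms are *spare*. Define
$$\delta_i=\|\lambda_ix_i-\sigma_ia_i\|_F,\qquad h_i=\lambda_i\langle x_i,a_i\rangle-\sigma_i,\qquad\Delta=\sum_i\delta_i^2+\sum_{\rm spare}\lambda_j^p.$$
We must prove that $\Delta=0$.

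Split each factor of $x_i$ into its parts parallel and orthogonal to $u_i^q$, and expand $\lambda_ix_i$. The terms with $s\ge2$ orthogonal factors are the *terms of degree $s$*. Each is an atom times a weight $\tilde O(\delta_i^s)$. If $\mathcal X^\circ$ is the sum of the competitor's terms of weight at most $\Lambda$, then

$$\mathcal X^\circ-\mathcal T=\mathcal V+\mathcal E,\qquad\mathcal V=\sum_i\mathcal V_i,\qquad\mathcal V_i=P_i(\lambda_ix_i-\sigma_ia_i).\tag{5}$$

Here $\mathcal E$ consists of the terms of degree at least two and the spare terms of weight at most $\Lambda$. Its total weight is $\tilde O(\Lambda\Delta)$.

Call $i$ *active* if $\delta_i\ge\eta$, or if some term $\mu\,\xi\otimes y$ of $\mathcal E$ has $\mu\ge\eta$ and $|\langle y,b_i\rangle|>\eta$. Let $I$ be the set of active indices. Let $J$ consist of their leaders and the spare terms with weight in $[\eta,\Lambda]$.

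The next three propositions hold simultaneously for all competitors with probability $1-O(n^{-20})$.

### B. From the Sample to the Whole Tensor

*Proposition 1:* There are deterministic sets $\mathfrak G_k$, with $\mathfrak G_0=\{0\}$ and $\log|\mathfrak G_k|\lesssim nk$, such that every competitor has some $\mathcal G\in\mathfrak G_k$, $k=\lfloor\varepsilon^2\Delta\rfloor$, for which
$$t\,\|\mathcal X^\circ-\mathcal T+\mathcal G\|_1\lesssim\varepsilon\Delta.$$

Thus all the large terms can be replaced by one tensor with a short description. Such a tensor carries little information about the components, and we remove it by slightly moving $U$.

### C. Inactive and Active Components

*Proposition 2:* We have $\sum_{i\notin I}\sigma_i^{p-1}h_i\ge-\tilde O(\varepsilon\Delta)$ and $\sum_{i\notin I}h_i^2\lesssim\varepsilon\Delta$.

Lemma 1 below associates with each $y_j$ a sparse vector $\varphi(y_j)$ close to $B^\top y_j$. Let $\varphi_j$ be its restriction to $I$, and let $\Sigma=\mathrm{diag}(\sigma_i)_{i\in I}$.

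*Proposition 3:* There are vectors $z_j\in\mathbb R^I$, $j\in J$, with $|z_j|\le1$ and with $z_i(i)=\langle\xi_i,u_i\rangle$ for leaders, such that
$$\Big\|\sum_{j\in J}\lambda_jz_j\varphi_j^\top-\Sigma\Big\|_*\lesssim\varepsilon\Delta.$$

This turns the active part into a matrix problem with orthogonal components, even when $|I|$ is much larger than $n$.

## V. Discussion on the Choice of p

By (3), $m_*=nr$ if and only if $N\le n^\ell$, that is,
$$r\ge n^{d-\lfloor2/p\rfloor}.$$
For $r=n^\alpha$, the largest sample-optimal exponent is therefore $2/\max\{2,\lceil d-\alpha\rceil\}$. Lower ranks require more non-convexity, and going below $p=2/d$ gives no further polynomial saving.

For third-order tensors,
$$m_*=\begin{cases}nr,&p\le2/3\ \text{ or }\ r\ge n,\\ nr\,(n/r)^{3/2-1/p},&\text{otherwise.}\end{cases}$$
For example, $r=1$ and $p=4/5$ give $n^{5/4}$. Fitting each observed entry by its own atom would suggest only $n^{6/5}$.

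## VI. Conclusions

We have found the sampling threshold of CP-Schatten-$p$ completion for random components, up to powers of $\kappa\log n$, at all orders $d\ge3$, all ranks and all exponents $p\le1$. Removing the dependence on $\kappa$ for $p<1$ and determining the logarithmic factors remain open.

## Appendix

We use the least-squares certificate, as in [8], and the light–heavy splitting of [20]. We also use Maurey's sampling argument [21]. The use of (F6) is in the spirit of the polynomial method of [22].

### A. Geometry of the Components

*Lemma 1:* The following hold w.h.p.

(a) We have $\|u_i^q\|_\infty\lesssim n^{-1/2}$ and $|\langle u_i^q,u_j^q\rangle|\lesssim n^{-1/2}$ for $i\ne j$. The diagonal entries of $P_{\mathbb T}$ are $\tilde O(nt^2)$.

(b) The block operator $(P_iP_j)_{i\ne j}$ has norm $\tilde O(\omega)$.

(c) Let $y$ be any atom of order $d-1$. For $\alpha\ge n^{-1/4}$, only $\tilde O(1/\alpha)$ indices satisfy $|\langle y,b_i\rangle|>\alpha$. There is $\varphi(y)\in\mathbb R^r$, supported where $|\langle y,b_i\rangle|>n^{-1/4}$, with
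$$\|\varphi(y)\|_1\le1,\qquad|B^\top y-\varphi(y)|\lesssim\omega.$$

(d) For $c\in[-1,1]^r$, let $\mathcal Z_c\in\mathbb T$ solve $P_i\mathcal Z_c=c_ia_i$ for all $i$. For every $c$, after all but a fraction $n^{-20}$ of the sign changes $u_i\mapsto\pm u_i$,

$$\|\mathcal Z_c\|_\infty\lesssim t,\qquad|\langle\mathcal Z_c,x\rangle|\le\max_{i:\,c_i\ne0}|\langle x,a_i\rangle|^{1/3}+\tilde O(\omega)\quad\text{for all atoms }x.\tag{6}$$

A configuration satisfying (a)–(d) is called *regular*. Part (c) implies

$$|I|+|J|\lesssim\Lambda\Delta/\eta^2.\tag{7}$$

*Proof:* (a) The first two bounds are standard. By rotation invariance, a diagonal entry of $P_{\mathbb T}$ is distributed as $\|P_{\mathbb T}x\|_F^2$ for an independent uniform atom $x$. Its conditional mean is at most $dnt^2$, and (F2) applies.

(b) Rotation invariance gives $\mathbb EP_i=\gamma\,\mathrm{Id}$ with $r\gamma\le d\omega^2$. Since $d\ge3$, part (a) gives $\|P_iP_j\|\lesssim n^{-1/2}$. Fix $S\subset[r]$ and put $A=\sum_{i\in S}P_i$. Three applications of (F3) give, in turn,
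$$\|A\|\lesssim1,\qquad\|P_jAP_j\|\lesssim\omega^2\ \ (j\notin S),\qquad\Big\|\sum_{j\notin S}A^{1/2}P_jA^{1/2}\Big\|\lesssim\omega^2.$$
The second is conditional on $a_j$, and the third on $A$. Thus the $(S,S^c)$ block has norm $\tilde O(\omega)$ w.h.p., and its norm never exceeds $r$. The operator in (b) is four times the average of these blocks over all $S$, so Fubini's theorem gives (b).

(c) By (F1) and a union bound, any $s$ of the vectors $u_i^q$ form a matrix of squared norm $\tilde O(1+s/n)$. A unit vector therefore has correlation at least $\beta$ with only $\tilde O(\beta^{-2})$ of them, once $\beta\ge L^{O(1)}n^{-1/2}$. If a product of $s$ correlations exceeds $\alpha$, one of them exceeds $\alpha^{1/s}$. Hence

$$\#\{i:|\langle y,b_i\rangle|\ge\alpha\}\lesssim\alpha^{-1},\qquad\#\{i:|\langle x,a_i\rangle|\ge\alpha\}\lesssim\alpha^{-2/3}\tag{8}$$

for $\alpha\ge\alpha_{d-1}$ and $\alpha\ge\alpha_d$ respectively, where $\alpha_s=L^{O(1)}n^{-s/2}$.

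Summing over dyadic levels, the entries of $B^\top y$ of size at most $n^{-1/4}$ have squared norm $\tilde O(n^{-1/4}+rn^{1-d})$. On the other $\tilde O(n^{1/4})$ indices, every factor matrix has norm $1+\tilde O(\omega)$ by (a). Cauchy–Schwarz in two modes then bounds the $\ell_1$ norm of these entries by $1+\tilde O(\omega)$. Rescaling them gives $\varphi(y)$.

(d) Put $\mathcal Z_c^0=\sum c_ia_i$. We omit the subscript when all $c_i=1$.

*Step 1: the uncorrected tensor.* Split each $\langle x,a_i\rangle$ into its truncation at $\alpha_d$ and a remainder. The truncations have Euclidean norm $\tilde O(\omega/\sqrt n)$. Hoeffding's inequality for the signs and a net of atoms bound their contribution to $\langle\mathcal Z_c^0,x\rangle$ by $\tilde O(\omega)$.

By (8), the remainders coming from correlations at most $n^{-1/4}$ sum to $\tilde O(n^{-1/12})$ in absolute value. For the larger correlations, Hölder's inequality in three modes gives $\sum|\langle x,a_i\rangle|^{2/3}\le1+\tilde O(\omega)$. So $\mathcal Z_c^0$ satisfies the second bound in (6).

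*Step 2: decoupling.* Let $\Pi_l$ project onto $\sum_{i\ne l}\mathbb T_i$, and let $\mathcal Y=\sum_l\Pi_la_l$. We claim that $\|\mathcal Y\|_\sigma\lesssim\omega$ w.h.p. Put
$$A_S=\sum_{i\notin S}P_i,\qquad g(z)=1-(1-z)^M,\qquad F(S)=g(A_S)\sum_{l\in S}a_l,$$
where $M=\lceil10d\log n\rceil$. On the event (b), the nonzero eigenvalues of $A_S$ lie in $[1/2,3/2]$. So $g(A_S)$ is within $2^{-M}$ of the projector onto the range of $A_S$.

Fix $S$ and condition on everything except $(u_l)_{l\in S}$. Then $\langle F(S),x\rangle=\sum_{l\in S}\langle u_l,v_l\rangle$, where $v_l$ is the contraction of $g(A_S)x$ with $b_l$. The event (b) implies that $\sum|v_l|^2\lesssim\omega^2$ for all atoms $x$, and this last condition does not involve $(u_l)_{l\in S}$. When it holds, the sum is subgaussian with variance $\tilde O(\omega^2/n)$. A net argument gives, for polylogarithmic $s$,
$$\big(\mathbb E\,\mathbf 1_{\rm(b)}\|F(S)\|_\sigma^s\big)^{1/s}\lesssim\omega.$$

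Now let $S$ contain each index independently with probability $z$. The average of $F(S)$ is a polynomial in $z$ of degree at most $M+1$. Its derivative at zero is $\sum_lF(\{l\})$, which is within $r2^{-M}$ of $\mathcal Y$. Applying (F6) in the displayed norm proves the claim.

*Step 3: the residual.* Put $\beta=(r-1)\gamma$ and $\mathcal R_i=P_i\Pi_ia_i-\beta a_i$. We claim that $\|\mathcal R_i\|_F\lesssim\omega/\sqrt n$ w.h.p.

Condition on $\Pi=\Pi_i$, which is independent of $a_i$ and w.h.p. has trace $\beta n^d$. Regard $f(a)=\langle a,\Pi a\rangle$ as a function on the product of spheres. Then
$$\|\mathcal R_i\|_F^2=(f(a_i)-\beta)^2+|\nabla f(a_i)|^2/4.$$
Expand $f=\beta+\sum_{\emptyset\ne Q\subset[d]}f_Q$, where $f_Q$ is a spherical harmonic of degree two in each mode of $Q$. Let $\Pi_Q$ be the normalized partial trace of $\Pi$ over the other modes, and let $\Pi_Q^\circ$ be its part that is traceless in every mode. Then
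$$\mathbb Ef_Q^2\le(2/n^2)^{|Q|}\|\Pi_Q^\circ\|_F^2,\qquad\mathbb E|\nabla f_Q|^2=2n|Q|\,\mathbb Ef_Q^2.$$

Since $0\preceq\Pi_Q\preceq\mathrm{Id}$, we have $\|\Pi_Q^\circ\|_F^2\le\beta n^{|Q|}$. Thus $\mathbb Ef_Q^2\lesssim\omega^2/n^2$ when $|Q|\ge2$.

When $|Q|=1$, the matrix $\Pi_Q^\circ$ has mean zero by rotation invariance. Replacing one component changes $\Pi$ by at most $2dn$ in nuclear norm, and hence changes $\Pi_Q^\circ$ by at most $2dn^{2-d}$ in Frobenius norm. The Efron–Stein and bounded-difference inequalities give $\|\Pi_Q^\circ\|_F\lesssim\sqrt r\,n^{2-d}\le\omega$ w.h.p. So the same bound on $\mathbb Ef_Q^2$ holds, and (F2) proves the claim.

*Step 4: conclusion.* For $l\ne i$, the tensor $a_l-\Pi_la_l$ is orthogonal to $\mathbb T_i$. Hence $P_i(\mathcal Z^0-\mathcal Y)=(1-\beta)a_i-\mathcal R_i$, and
$$(1-\beta)\mathcal Z=\mathcal Z^0-\mathcal Y+\mathcal R,$$
where $\mathcal R\in\mathbb T$ solves $P_i\mathcal R=\mathcal R_i$.

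For an atom $x$, write $P_{\mathbb T}x=\sum w_i$ with $w_i\in\mathbb T_i$ and $\sum\|w_i\|_F^2\le2$. Then $\langle\mathcal R,x\rangle=\sum\langle\mathcal R_i,w_i\rangle$. Sign changes preserve the $w_i$ and multiply the $\mathcal R_i$ by independent signs. Hoeffding's inequality and a net give $\|\mathcal R\|_\sigma\lesssim\omega$. Therefore $\|\mathcal Z-\mathcal Z^0\|_\sigma\lesssim\omega$ w.h.p.

Also $\|\mathcal Z\|_F\le2\sqrt r$, so rotation invariance and (F2) give $\|\mathcal Z\|_\infty\lesssim t$. Under sign changes, $\mathcal Z_c$ and $\mathcal Z_c-\mathcal Z_c^0$ are Rademacher sums with multipliers $c_i$. Fubini's theorem and (F4) extend both bounds to every $c$. ∎

### B. Proof of Proposition 1

Fix a regular configuration. Put $\tau=Kt$ and $D=m/r=\rho/t^2=\Gamma D_*$. A *box* is a product of $d$ subsets of $[n]$.

*Lemma 2:* W.h.p., every box of volume $v$ contains $\tilde O(\rho v+n)$ observed entries, and also

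$$\tilde O\big(\rho v+\Gamma^{-1/2}D\,(t^2v)^{1/s}\big)\tag{9}$$

observed entries, where $s=2/p$. Bound (9) also holds for any integer $2\le s\le d$ such that $d-s$ sides of the box equal $[n]$.

*Proof:* Order the side lengths as $k_1\le\dots\le k_d$. Enlarge the last $d-q$ sides to $[n]$. Chernoff's inequality and a union bound over the first $q$ sides bound the count by
$$\tilde O(\rho n^{d-q}k_1\cdots k_q+k_q).$$
Taking $q=d$ gives the first assertion.

Let $c$ be the count divided by twice the hidden factor. For each $q$, either $c\le k_q$ or $c\le\rho n^{d-q}k_1\cdots k_q$. The second term of (9) is at least one, so we may assume $c\ge1$.

Let $g$ be the number of sides of length at least $c$. If $g=0$, then $c\le\rho v$. Otherwise $c\le n$, and the other side lengths have product at least $\max\{1,c/(\rho n^g)\}$. Hence
$$D_*^{s-1}D\,t^2v\ge\max\big\{c^gD_*^s/N,\ \ c^{g+1}D_*^{s-1}/n^g\big\}.$$
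For $s=2/p$, definition (3) shows that the right side is at least $c^s$:

- If $g\ge s$, use the first term and $D_*^s\ge N$.
- If $g\le s-1$, use the second term and $D_*\ge n\ge c$.
- Otherwise $g=\ell$. The geometric mean of the two terms with weights $1-\vartheta$ and $\vartheta$ is $c^sD_*^\ell/(N^{1-\vartheta}n^{\ell\vartheta})\ge c^s$.

If instead $d-s$ sides are full, counting them with length $n$ gives $t^2v\ge(c/D)(c/n)^{s-1}$. So in both situations $c^s\le D_*^{s-1}Dt^2v$, which implies (9) because $s\ge2$. ∎

A *box atom* is a rank-one tensor supported on a box of volume $v$, with entries at most $v^{-1/2}$ in absolute value. It is *flat* if $v\ge\tau^{-2}$ and *spiky* otherwise. Sorting the coordinates of each factor into dyadic groups writes any atom as a sum of $\tilde O(1)$ box atoms. By Lemma 1(a), a factor $u_i^q$ can instead be kept whole, at the price of a factor $\tilde O(1)$ in the weight.

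A flat $z$ satisfies $\|P_\Omega z\|_F^2\lesssim\rho$ by Lemma 2. A spiky $z$ satisfies $\|z\|_1\le1/\tau$. Combining (9) with $\min(a,b)\le a^{2/s}b^{1-2/s}$ and $\Gamma\ge K^4$ gives, for spiky $z$ and $\mu>0$,

$$\sum_{e\in\Omega}\min(\mu|z_e|,\tau)\lesssim\frac\rho\tau\,(\mu+\mu^{2/s}).\tag{10}$$

For $s=2$, the same calculation gives $\|P_\Omega z\|_1\lesssim\rho/\tau$.

For $1\le k\le n^d$, let $\mathfrak N_k$ be a net of the sums of $2k$ rank-one tensors, as in Section II, with a large exponent depending on $d$ and $p$. Put $\mathfrak N_0=\{0\}$. Since $\tau^2n\le\rho$, Chernoff's inequality gives w.h.p., for all $\mathcal C\in\mathrm{clip}_\tau(\mathfrak N_k)$,

$$\|\mathcal C\|_F^2\lesssim\rho^{-1}\|P_\Omega\mathcal C\|_F^2+k\lesssim\|\mathcal C\|_F^2+k.\tag{11}$$

By (F3) and Lemma 1(a), we also have $\|P_\Omega P_{\mathbb T}\|^2\lesssim\rho$ w.h.p. Let $\mathfrak A$ be the symmetric convex hull of the flat box atoms and the tensors $\mathcal C/(k+\|\mathcal C\|_F^2)$ with $k\ge1$.

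*Lemma 3:* W.h.p., for all $W\ge0$ and all $\mathcal F\in\mathbb T+W\mathfrak A$,
$$t\|\mathcal F\|_1\le2(t/\rho)\|P_\Omega\mathcal F\|_1+W/K.$$

*Proof:* Consider the supremum of $t\,\big|\|\mathcal F\|_1-\rho^{-1}\|P_\Omega\mathcal F\|_1\big|$ over $\mathcal F\in\mathbb T+\mathfrak A$ with $t\|\mathcal F\|_1\le1$. By symmetrization and (F4), its $L^s$ norms are at most four times those of $\sup t|\langle\Xi,\mathcal F\rangle|$. Here $\Xi$ has independent entries $\pm1/\rho$ on $\Omega$ and vanishes elsewhere.

If $\mathcal F\in\mathbb T+\mathcal A$ with $\mathcal A\in\mathfrak A$, then
$$\langle\Xi,\mathcal F\rangle=\langle P_{\mathbb T}\Xi,\mathcal F\rangle+\langle\Xi,\mathcal A-P_{\mathbb T}\mathcal A\rangle.$$
Bernstein's inequality and Lemma 1(a) give $\|P_{\mathbb T}\Xi\|_\infty\lesssim\sqrt{nt^2/\rho}\le\Gamma^{-1/2}$.

Given $\Omega$, the second term is subgaussian with variance $\tilde O(\rho^{-2}\|P_\Omega\mathcal A\|_F^2+\rho^{-1}\|\mathcal A\|_F^2)$. It suffices to bound it on the generators of $\mathfrak A$. Flat box atoms have variance $\tilde O(1/\rho)$ and a net of log-cardinality $\tilde O(n)$. By (11), the generators of level $k$ have variance $\tilde O(1/(k\rho))$, and their log-cardinality is $\tilde O(nk)$. The second term is thus $\tilde O(\sqrt{n/\rho})$ uniformly.

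So $\sup t|\langle\Xi,\mathcal F\rangle|\lesssim\Gamma^{-1/2}$ w.h.p., and it is always at most $1/\rho$. Taking polylogarithmic moments shows that the original supremum is at most $1/(2K)$ w.h.p. Apply this to $\mathcal F/(t\|\mathcal F\|_1+W)$. ∎

We now prove the proposition. Split the terms of $\mathcal E$ into box atoms, keeping the $d-s$ true factors of a term of degree $s$ whole. This gives $\mathcal E=\mathcal E_\flat+\mathcal E_\sharp$, the flat and spiky parts, of total weight $W\lesssim\Lambda\Delta$. In (10), the quantity $\mu^{2/s}$ is $\tilde O(\lambda_j^p)$ for a spare term and $\tilde O(\delta_i^2)$ for a term of degree $s$. Hence

$$\sum_{e\in\Omega}\min(|\mathcal E_\sharp(e)|,\tau)\lesssim\rho\Lambda\Delta/\tau,\qquad t\|\mathcal E_\sharp\|_1\lesssim\Lambda\Delta/K.\tag{12}$$

Let $k=\lfloor\Delta/\Lambda^p\rfloor$. Sample $k$ of the flat box atoms in proportion to their weights, and form the unbiased estimate $\widehat{\mathcal E}$ of $\mathcal E_\flat$. If $k=0$, put $\widehat{\mathcal E}=0$. By a variance calculation, some outcome makes $\mathcal R=\mathcal V+\mathcal E_\flat-\widehat{\mathcal E}$ satisfy
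$$\rho^{-1}\|P_\Omega\mathcal R\|_F^2\lesssim\Delta+W^2/(k+1)\lesssim\Lambda^3\Delta.$$

The competitor has at most $k$ terms of weight above $\Lambda$, each of weight at most $\kappa r^{1/p}$. Let $\mathcal H$ be their sum plus $\widehat{\mathcal E}$, and put $\mathcal C=\mathrm{clip}_\tau\mathcal H$. Feasibility gives $\mathcal C=-\mathrm{clip}_\tau(\mathcal R+\mathcal E_\sharp)$ on $\Omega$. Entrywise on $\Omega$, therefore,
$$|\mathcal R+\mathcal C|\le\mathcal R^2/\tau+2\min(|\mathcal E_\sharp|,\tau),\qquad|\mathcal C|\le|\mathcal R|+2\min(|\mathcal E_\sharp|,\tau).$$
With (12), this yields
$$\|P_\Omega(\mathcal R+\mathcal C)\|_1\lesssim\rho\Lambda^3\Delta/\tau,\qquad\|P_\Omega\mathcal C\|_F^2\lesssim\rho\Lambda^3\Delta.$$

Replace $\mathcal H$ by its nearest point in $\mathfrak N_k$. The error is negligible, since either $\Delta\ge1$ or $\mathcal H=0$. By (11), $\mathcal R+\mathcal C\in\mathbb T+\tilde O(\Lambda^3\Delta)\mathfrak A$. Lemma 3 gives $t\|\mathcal R+\mathcal C\|_1\lesssim\Lambda^3\Delta/K\le\varepsilon\Delta$.

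Finally, $\mathcal X^\circ-\mathcal T+(\mathcal C-\widehat{\mathcal E})=\mathcal R+\mathcal C+\mathcal E_\sharp$. Rounding $\widehat{\mathcal E}$ to the net proves the proposition, with $\mathfrak G_k=\mathrm{clip}_\tau(\mathfrak N_k)-\mathfrak N_k$. ∎

### C. Proof of Proposition 2

W.h.p., $B$ is such that a fresh first factor $U'$ gives a regular configuration with probability at least $0.9$. Fix such a $B$. Primes denote objects built from $U'$ and $B$. Fact (F1) and a union bound give the following principle.

**(R)** Given a finite family $\mathfrak W$ of events for $U'$, each of probability at least $1/3$, w.h.p. every one of them contains a point with $\|U-U'\|_F^2\lesssim(1+\log|\mathfrak W|)/n$.

For fixed $c$ and $\mathcal G\in\mathfrak G_k$, consider the event that $U'$ is regular, $\mathcal Z_c'$ satisfies (6), and $\langle\mathcal Z_c',\mathcal G\rangle\le0$. By the symmetry $U'\mapsto-U'$, it has probability at least $1/3$.

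For each $k$ and $\nu$, apply (R) to all $\mathcal G\in\mathfrak G_k$ and to two kinds of $c$: sign vectors supported on $\nu$ indices, and the vector $(\sigma_i^{p-1})$ with $\nu$ entries set to zero. We obtain $\|U-U'\|_F^2\lesssim k+\nu/n$. When $k=\nu=0$ we take $U'=U$, which is valid with probability $1-O(n^{-20})$.

Now take $\mathcal G$ from Proposition 1 and any such $c$ that vanishes on $I$. Since $\|\mathcal Z_c'\|_\infty\lesssim t$,
$$\langle\mathcal Z_c',\mathcal V+\mathcal E\rangle\ge-\tilde O(\varepsilon\Delta).$$

Write $\mathcal V_i=(h_iu_i+v_i)\otimes b_i+u_i\otimes w_i$, where $v_i\perp u_i$ and $w_i\perp b_i$. Replacing $u_i$ by $u_i'$ changes $\mathcal V_i$ by atoms of total weight $O(\delta_i|u_i-u_i'|)$. The result lies in $\mathbb T_i'$, and its inner product with $\mathcal Z_c'$ is $c_i(h_i+\langle v_i,u_i'-u_i\rangle)$. Hence
$$\langle\mathcal Z_c',\mathcal V\rangle=\sum_ic_ih_i+O(\sqrt\Delta\,\|U-U'\|_F).$$

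We bound the terms of $\mathcal E$ using (6).

- A term of weight at least $\eta$ has correlation at most $\eta$ with every $a_l'$, $l\notin I$. Such terms contribute $\tilde O((\eta^{1/3}+\omega)\Lambda\Delta)$.
- The lighter spare terms have total weight at most $\eta^{1-p}\Delta$.
- The lighter terms of degree $d$ have total weight $\tilde O(\eta^{1/3}\Delta)$.
- In each remaining term, replace $u_i$ by $u_i'$ if it occurs, with the same total error as above. The atom is then orthogonal to $a_i'$ and shares a factor with it, so its correlation with every $a_l'$ is $\tilde O(n^{-1/2})$. These terms contribute $\tilde O(\omega\Delta)$.

By (4) and $k\le\varepsilon^2\Delta$, we conclude that
$$\sum_ic_ih_i\ge-\tilde O\big(\varepsilon\Delta+\sqrt{\Delta\nu/n}\big).$$
Taking $c_i=\sigma_i^{p-1}\mathbf 1_{i\notin I}$ and using (7) proves the first assertion.

Next take $c_i=-\mathrm{sign}(h_i)$ on the $\nu$ inactive indices with the largest $|h_i|$. The $\nu$-th largest value is then $\tilde O(\varepsilon\Delta/\nu+\sqrt{\Delta/(\nu n)})$, and it is also at most $3\kappa$. Summing the squares over $\nu$ proves the second assertion. ∎

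### D. Proof of Proposition 3

Assume $I\ne\emptyset$. Put $\nu=|I|+|J|$ and $\alpha_i=\langle\xi_i,u_i\rangle$. The matrices $\sum_J\lambda_jz_j\varphi_j^\top$ allowed in the proposition form a compact convex set $\mathfrak K$. By duality, its nuclear distance from $\Sigma$ equals

$$\max_{\|\Theta\|\le1}\Big[\langle\Theta,\Sigma\rangle-\max_{M\in\mathfrak K}\langle\Theta,M\rangle\Big].\tag{13}$$

The set $\mathfrak K$ is determined by $I$, the numbers $\lambda_j,\alpha_i$ and the sparse vectors $\varphi_j$. Round these data to a sufficiently fine polynomial precision. A maximizer of (13), up to error $1/n$, can then be chosen from a deterministic family of log-cardinality $\tilde O(\nu n^{1/4})$.

For a fixed $\Theta$ in this family, put $Q=U_I'\Theta$, with columns $q_l$, and let $\mathcal Y=\sum_{l\in I}q_l\otimes b_l$. Set $\Theta_{il}=0$ for $i\notin I$. For fixed $\mathcal G\in\mathfrak G_k$, the following hold together with probability at least $1/3$.

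1. $U'$ is regular, $\|\mathcal Y\|_\infty\lesssim t$, and $\langle\mathcal Y,\mathcal G\rangle\le0$.
2. All entries of $U'^\top Q-\Theta$ and $Q^\top Q-\Theta^\top\Theta$ are $\tilde O(n^{-1/2})$.
3. For every atom $y$, $|Q(B^\top y-\varphi(y))_I|\lesssim\omega$.

Indeed, each entry of $\mathcal Y$ is subgaussian with variance $\tilde O(t^2)$, and the sign condition follows from symmetry. For a fixed vector $v$, (F1) shows that $|U'v|$ is concentrated at $|v|$ on the scale $|v|/\sqrt n$. Polarization gives property 2. A union bound over a net of pairs consisting of an atom and a sparse vector gives property 3.

By (R), (4) and (7), we can choose such a $U'$ for our competitor's $\Theta$ and $\mathcal G$ with
$$\|U-U'\|_F^2\lesssim k+\nu n^{-3/4}\lesssim\varepsilon^2\Delta.$$
Proposition 1 then gives

$$\langle\mathcal Y,\mathcal X^\circ-\mathcal T\rangle\ge-\tilde O(\varepsilon\Delta).\tag{14}$$

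Properties 2 and 3 give

$$\langle\mathcal Y,\xi\otimes y\rangle=\langle\xi,Q\varphi(y)_I\rangle+\tilde O(\omega),\qquad\|\mathcal Y\|_\sigma\le2.\tag{15}$$

*Terms outside $J$.* Spare terms lighter than $\eta$ contribute $O(\varepsilon\Delta)$ to (14). In the expansions of $\lambda_ix_i-\sigma_ia_i$ for $i\notin I$, replace $u_i$ by $u_i'$ as in Appendix C, at total cost $\tilde O(\varepsilon\Delta)$.

By Lemma 1(b) for $U'$, the tangent parts contribute $\tilde O(\omega\sqrt{|I|\Delta})$. The terms of degree $d$ have total weight $\tilde O(\eta\Delta)$. Every other term has either a true factor in a mode $q\ge2$, in which case $\varphi(y)_I=0$, or first factor $u_i'$, in which case property 2 applies. These terms contribute $\tilde O(\omega\Delta)$. All of these quantities are $\tilde O(\varepsilon\Delta)$.

*Terms in $J$.* By (15) and property 2, a spare term contributes at most $\lambda_j|\Theta\varphi_j|+\tilde O(\Lambda\omega)$.

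For $i\in I$, write $\xi_i=\alpha_iu_i+v_i$ and $w_i=\lambda_i\alpha_i\varphi_i-\sigma_ie_i$. Then $\lambda_i|v_i|\le\delta_i$, $|w_i|\lesssim\delta_i+\omega$ and $\|w_i\|_1\lesssim1$. By (15),
$$\langle\mathcal Y,\lambda_ix_i-\sigma_ia_i\rangle=\langle u_i,Qw_i\rangle+\lambda_i\langle v_i,Q\varphi_i\rangle+\tilde O(\omega).$$
In the first term, replace $u_i$ by $u_i'$. In the second, split $Q\varphi_i$ into $(\Theta\varphi_i)_iu_i'$ and a remainder, and use $v_i\perp u_i$. Property 2 bounds the result by
$$\lambda_i\Big[\alpha_i(\Theta\varphi_i)_i+\sqrt{1-\alpha_i^2}\,\sqrt{|\Theta\varphi_i|^2-(\Theta\varphi_i)_i^2}\Big]-\sigma_i\Theta_{ii}+\tilde O(\omega+\delta_i|u_i-u_i'|).$$
The bracket is exactly the maximum of $\langle z_i,\Theta\varphi_i\rangle$ over the admissible $z_i$.

Summing, and using $\Lambda\nu\omega\lesssim\varepsilon\Delta$, we obtain
$$\langle\mathcal Y,\mathcal X^\circ-\mathcal T\rangle\le\max_{M\in\mathfrak K}\langle\Theta,M\rangle-\langle\Theta,\Sigma\rangle+\tilde O(\varepsilon\Delta).$$
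Together with (14), this bounds (13) by $\tilde O(\varepsilon\Delta)$. ∎

### E. Proof of Theorem 1(a)

*The case $p<1$.* Every leader satisfies

$$\lambda_i^p-\sigma_i^p\ge p\sigma_i^{p-1}h_i+L^{-O(1)}\delta_i^2-\tilde O(h_i^2).\tag{16}$$

This is immediate if $|h_i|\ge1/2$. Otherwise it follows from Taylor's theorem and the identity $\lambda_i^2=(\sigma_i+h_i)^2+\delta_i^2-h_i^2$. By Proposition 2,

$$\sum_{i\notin I}(\lambda_i^p-\sigma_i^p)\ge L^{-O(1)}\sum_{i\notin I}\delta_i^2-\tilde O(\varepsilon\Delta).\tag{17}$$

Put $\zeta_i=1-\langle y_i,b_i\rangle$ and $\Delta_1=\sum_{\rm spare}\lambda_j^p+\sum_{i\in I}\zeta_i$. Since $\|\varphi_j\|_1\le1$, we have

$$|\varphi_j|^2\le\max_l|\langle y_j,b_l\rangle|+\tilde O(\omega),\qquad\|\varphi_j-e_i\|_1\le2(1-\langle y_j,b_i\rangle)+\tilde O(\omega)\quad(i\in I).\tag{18}$$

Let $f(s)=\min\{s,s^p,\kappa^p\}$, and let $\Phi(M)$ be the sum of $f$ over the singular values of $M$. By (F5), $\Phi$ is subadditive, and clearly $\Phi\le\|\cdot\|_*$. For the matrix $M=\sum_J\lambda_jz_j\varphi_j^\top$ of Proposition 3,
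$$\sum_{i\in I}\sigma_i^p=\Phi(\Sigma)\le\Phi(M)+\tilde O(\varepsilon\Delta).$$

We bound $\Phi(M)$ by grouping its terms. If a spare term is close to $i$, then $i\in I$. Replacing its $\varphi_j$ by $\varphi_i$ costs at most $5L^{-2}\lambda_j\le\frac{1-p}2\lambda_j^p$. After this replacement, the terms close to $i$ form a matrix of rank at most one. Because the leader is heaviest, its $\Phi$-value is at most
$$|\varphi_i|^p\Big(\lambda_i+\sum_j\lambda_j\Big)^p\le|\varphi_i|^p\lambda_i^p+p\sum_j\lambda_j^p.$$
By (18), $|\varphi_i|^p\lambda_i^p\le\lambda_i^p-L^{-O(1)}\zeta_i+\tilde O(\omega)$.

Any other spare term in $J$ has either $\lambda_j\notin[1/2,2\kappa]$ or $|\varphi_j|^2\le1-L^{-2}/2$. In both cases $f(\lambda_j|\varphi_j|)\le(1-L^{-O(1)})\lambda_j^p$. Spare terms outside $J$ do not occur in $M$. Therefore
$$\sum_{i\in I}(\lambda_i^p-\sigma_i^p)+\sum_{\rm spare}\lambda_j^p\ge L^{-O(1)}\Delta_1-\tilde O(\varepsilon\Delta).$$
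Add (17). The left sides sum to at most zero for a competitor, so

$$\Delta_1+\sum_{i\notin I}\delta_i^2\lesssim\varepsilon\Delta.\tag{19}$$

Now let $H=\sum_{i\in I}(\lambda_iz_i-\sigma_ie_i)e_i^\top$. Then
$$\|H\|_F^2\le\sum_{i\in I}|\lambda_i\xi_i-\sigma_iu_i|^2\lesssim\Delta.$$
At most $\Delta_1$ spare terms have weight above one, and the others have total weight at most $\Delta_1$. By Proposition 3, (18) and (19), we can thus write $H=H_1+H_2$ with $\|H_1\|_*\lesssim\varepsilon\Delta$ and $\mathrm{rank}\,H_2\lesssim\varepsilon\Delta$. Projecting onto the column space of $H_2$ and onto its complement gives
$$\|H\|_*\le\sqrt{\mathrm{rank}\,H_2}\,\|H\|_F+\|H_1\|_*\lesssim\sqrt\varepsilon\,\Delta.$$

Since $|h_i-H_{ii}|\le2\kappa\zeta_i$, it follows that $\sum_{i\in I}|h_i|\lesssim\sqrt\varepsilon\,\Delta$. Summing (16) over $I$ and adding (17) now gives $\sum_{i\in I}\delta_i^2\lesssim\sqrt\varepsilon\,\Delta$. With (19), we obtain $\Delta\lesssim\sqrt\varepsilon\,\Delta$. If $\Lambda$ is a large enough power of $L$, this forces $\Delta=0$, so the competitor is the true decomposition.

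*The case $p=1$.* Take $K$ to be a large power of $L$, and $\Gamma$ a much larger one. Let $\mathcal X=\sum\lambda_jx_j$ be a competitor. Expand every $x_j$ around the component $a_i$ that maximizes $|\langle x_j,a_i\rangle|$. Put $\theta_j^2=1-\langle x_j,a_i\rangle^2$ and $W=\sum\lambda_j\theta_j^2$.

Then $\mathcal X-\mathcal T=\mathcal V+\mathcal E_\flat+\mathcal E_\sharp$, with $\mathcal V\in\mathbb T$ and box atoms of total weight $\tilde O(W)$. The case $s=2$ noted after (10) gives $\|P_\Omega\mathcal E_\sharp\|_1\lesssim\rho W/\tau$. Applying Lemma 3 to $\mathcal V+\mathcal E_\flat$ yields $t\|\mathcal X-\mathcal T\|_1\lesssim W/K$.

Let $\mathcal Z$ be the certificate with all $c_i=1$. Applying (6) to $x_j$, and separately to the terms of its expansion, gives
$$\langle\mathcal Z,x_j\rangle\le\min\big\{(1-\theta_j^2)^{1/6}+\tilde O(\omega),\ (1-\theta_j^2)^{1/2}+\tilde O(\omega\theta_j^2+\theta_j^3)\big\}\le1-\theta_j^2/10.$$
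Hence
$$0\ge\sum_j\lambda_j-\sum_i\sigma_i=\sum_j\lambda_j(1-\langle\mathcal Z,x_j\rangle)+\langle\mathcal Z,\mathcal X-\mathcal T\rangle\ge W/10-\tilde O(W/K).$$
So $W=0$, $\mathcal X=\mathcal T$, and every $x_j$ equals some $\pm a_i$. The same identity excludes negative signs, and linear independence of the $a_i$ determines the weights. ∎

### F. Proof of Theorem 1(b)

*Too few entries.* If $|\Omega|<nr$, then some slice with first index $j$ contains fewer than $r$ observed entries. Choose $g\ne0$, depending only on $\Omega$ and $B$, such that $\sum_ig_ib_i$ vanishes on those entries. Replacing each $\sigma_iu_i$ by $\sigma_iu_i+sg_ie_j$ preserves feasibility. The derivative of the cost at $s=0$ is $p\sum_i\sigma_i^{p-1}g_iu_i(j)$, which is almost surely nonzero.

This settles the cases $m\le nr/10$ and $r>n^{d-1}$. In the remaining cases, w.h.p. $|\Omega|\le2m$ and $\|\mathcal T\|_\infty\lesssim t$. The true cost is at least $r$.

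*Single entries.* Suppose $D_*=N^{p/2}$. Fitting each observed entry by its own atom costs $\tilde O(mt^p)=\tilde O(rm/m_*)<r$.

*Diagonals.* Otherwise $D_*=n^\vartheta N^{(1-\vartheta)/\ell}>n$. Then $N>n^\ell$, so $\ell<d$, and
$$\rho n^{\ell-1}\le(n^\ell/N)^{1-(1-\vartheta)/\ell}\le1.$$
Fix the last $d-\ell$ indices. Within the resulting subtensor, join two observed entries if they agree in one of their first $\ell$ indices. W.h.p. all these graphs have maximum degree $\tilde O(1)$. Color each with $\tilde O(1)$ colors so that entries at distance at most two have different colors.

For a color class $S$, define vectors $v^1,\dots,v^\ell$ by $v^q(e_q)=|\mathcal T_e|^{1/\ell}$ for $e\in S$, and zero elsewhere. Put the signs of the $\mathcal T_e$ into $v^1$. The outer product of these vectors, placed in the subtensor, agrees with $\mathcal T$ on $S$. It vanishes at every other observed entry, because such an entry in its support would be adjacent to two members of $S$. Its norm is $\tilde O(t|S|^{\ell/2})$.

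These tensors form a feasible decomposition with $\tilde O(n^{d-\ell})$ terms. Since $\ell p/2\le1$, concavity bounds its cost by
$$\tilde O\big(t^p\,(n^{d-\ell})^{1-\ell p/2}\,m^{\ell p/2}\big)=\tilde O\big(r\,(m/m_*)^{\ell p/2}\big)<r$$
when $C$ is large enough. ∎

## References

[1] H. Kong, X. Xie, and Z. Lin, "t-Schatten-p norm for low-rank tensor recovery," *IEEE J. Sel. Topics Signal Process.*, vol. 12, no. 6, 2018.

[2] J. Liu, P. Musialski, P. Wonka, and J. Ye, "Tensor completion for estimating missing values in visual data," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 35, 2013.

[3] C. Mu, B. Huang, J. Wright, and D. Goldfarb, "Square deal: Lower bounds and improved relaxations for tensor recovery," in *Proc. ICML*, 2014.

[4] Z. Zhang and S. Aeron, "Exact tensor completion using t-SVD," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[5] S. Friedland and L.-H. Lim, "Nuclear norm of higher-order tensors," *Math. Comput.*, vol. 87, 2018.

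[6] M. Yuan and C.-H. Zhang, "On tensor completion via nuclear norm minimization," *Found. Comput. Math.*, vol. 16, 2016.

[7] A. Potechin and D. Steurer, "Exact tensor completion with sum-of-squares," in *Proc. COLT*, 2017.

[8] B. Kivva and A. Potechin, "Exact nuclear norm, completion and decomposition for random overcomplete tensors via degree-4 SOS," arXiv:2011.09416.

[9] N. Ghadermarzy, Y. Plan, and Ö. Yılmaz, "Near-optimal sample complexity for convex tensor completion," arXiv:1711.04965.

[10] H. Hamaguchi and S. Tanigawa, "Sample complexity of low-rank tensor recovery from uniformly random entries," preprint, 2024.

[11] J. A. Bazerque, G. Mateos, and G. B. Giannakis, "Rank regularization and Bayesian inference for tensor completion and extrapolation," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[12] J. Fan, L. Ding, C. Yang, Z. Zhang, and M. Udell, "Euclidean-norm-induced Schatten-p quasi-norm regularization for low-rank tensor completion and tensor robust principal component analysis," *Trans. Mach. Learn. Res.*, 2023.

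[13] M. Chen, M. Bai, Q. Wei, and Z. Wang, "Group-sparse regularized CP decomposition for incomplete tensors with recovery error bounds," arXiv:2611.41103.

[14] M. Ledoux, *The Concentration of Measure Phenomenon*. AMS, 2001.

[15] C. E. Mueller and F. B. Weissler, "Hypercontractivity for the heat semigroup for ultraspherical polynomials and on the n-sphere," *J. Funct. Anal.*, vol. 48, 1982.

[16] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[17] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[18] R. C. Thompson, "Convex and concave functions of singular values of matrix sums," *Pacific J. Math.*, vol. 66, 1976.

[19] B. Barak and A. Moitra, "Noisy tensor completion via the sum-of-squares hierarchy," in *Proc. COLT*, 2016.

[20] J. Friedman, J. Kahn, and E. Szemerédi, "On the second eigenvalue of random regular graphs," in *Proc. STOC*, 1989.

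[21] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[22] C.-F. Chen, J. Garza-Vargas, J. A. Tropp, and R. van Handel, "A new approach to strong convergence," arXiv:2405.16026.
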